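# On minimal cost-reliability ratio spanning trees in subquadratic strongly polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang and Hsu showed that a spanning tree with the least ratio of cost to reliability can be found with $O(q^3)$ arithmetic operations in a graph with $p$ vertices and $q$ edges. We give a deterministic strongly polynomial algorithm that uses $O(qp^{1/3}\log^2 q)$ operations. If the edge reliabilities are multiples of $1/U$ and the costs of all spanning trees are within a factor $2^\Lambda$ of each other, $\Lambda\ge1$, the same algorithm uses $O((q+U)\Lambda\log^2 q)$ operations. The first bound also holds for related two-parameter problems. For a matroid of rank $\rho$ given by an oracle, the algorithm makes $O(q\rho^{1/3}\log q)$ span tests. We show that $\Omega(q\rho^{1/3})$ tests are necessary in this model when $39\le\rho\le q/2$, even with randomization.

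*Keywords:* Combinatorial algorithms; Strongly polynomial algorithms; Spanning trees; Matroids

## 1. Introduction and notation

The minimal cost-reliability ratio spanning tree (MCRRST) problem goes back to Chandrasekaran, Aneja and Nair [2]. Chandrasekaran and Tamir [3] solved it in polynomial time, with a number of operations that depends on the length of the data. Hassin and Tamir [11] gave a strongly polynomial algorithm with $O(q^4)$ operations, and Chang and Hsu [4] lowered the bound to $O(q^3)$. We know of no better strongly polynomial bound. If logarithms could be handled exactly at unit cost, the parametric spanning tree algorithm of Fernández-Baca, Slutzki and Eppstein [9] would solve the problem in $O(qp\log p)$ time. In this paper we obtain $O(qp^{1/3}\log^2q)$ with rational arithmetic alone.

Let $G=(V,E)$ be a connected graph with $p\ge2$ vertices and $q\ge 2$ edges. Each edge $e$ has a rational cost $a_e\ge0$ and a rational reliability $b_e\in(0,1]$. For $S\subseteq E$, put
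$$c(S)=\sum_{e\in S}a_e,\qquad r(S)=\prod_{e\in S}b_e .$$
The MCRRST problem asks for a spanning tree $T$ that minimizes $c(T)/r(T)$. Running times count arithmetic operations, comparisons and pointer operations.

Let $c_{\min}$ and $c_{\max}$ be the least and greatest costs of a spanning tree. A tree of cost zero is optimal and is found by Kruskal's algorithm, so we assume $c_{\min}>0$. We put
$$\Lambda=1+\lfloor\log_2(c_{\max}/c_{\min})\rfloor .$$

We write $e\in\operatorname{cl}(S)$ if the ends of $e$ are connected in $(V,S)$. Deciding this relation is a *span test*. In a general matroid, $\operatorname{cl}$ is the closure operator and bases take the place of spanning trees. The rank is denoted by $\rho$, so $\rho=p-1$ for a graph.

Theorem 3 gives the worst-case bound. Theorem 4 gives a second bound for the same algorithm, which exploits the ratio objective and does not depend on how many trees the underlying parametric problem has. This bound is $O(q\Lambda\log^2q)$ if the reliabilities are multiples of $1/U$ with $U=O(q)$. The same holds in expectation if they are independent with densities bounded by a constant. Theorem 5 treats the related objectives considered in [4, 11]. Theorem 6 shows that the number of span tests is optimal for general matroids up to a factor $O(\log q)$. That lower bound concerns oracles, and we claim none for explicitly given graphs.

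## 2. Previous work

The parametric approach of [2, 3] looks for the optimum among the minimum spanning trees for the weights $a_e-z\ln b_e$, $z>0$. As $z$ varies, the tree changes $O(qp^{1/3})$ times (Dey [6]). The changes can be listed in $O(qp\log p)$ time [9], or in $O(p^{2/3}\log^{O(1)}p)$ time each [1]; see the survey [13]. However, ordering the changes requires comparing powers of the input numbers, and this is why the method of [3] is not strongly polynomial.

Hassin and Tamir [11] avoid logarithms by using only the fact that no single edge exchange improves an optimal tree. They divide the possible values of $c(T)$ into $O(q^2)$ classes, and build one candidate for each class by one span test per edge. Chang and Hsu [4] pass from one class to the next with a constant number of tests.

We keep both the exchange condition and the idea of deciding an edge by a span test. We combine them with recursive contraction and deletion, as in Eppstein's offline algorithm for dynamic spanning trees [7]. The analysis uses the concave chains of Dey [6] and Eppstein [8], together with the following result.

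An *arrangement of pseudo-lines* is a finite family of graphs of continuous functions on $\mathbb R$, any two of which meet exactly once and cross there. Two disjoint pairs of pseudo-lines form a *diamond* if the crossing point of each pair lies vertically between the two members of the other pair.

**Theorem 1** (Tamaki and Tokuyama [15]). *Let $H$ be a simple graph whose vertices are the pseudo-lines of an arrangement. If no two edges of $H$ form a diamond, then $H$ is planar.*

For the lower bound we need one more theorem.

**Theorem 2** (Kalyanasundaram and Schnitger [12]). *Two players who each hold a subset of an $n$-element set must exchange $\Omega(n)$ bits in the worst case to decide, with error probability at most $1/3$, whether their subsets are disjoint.*

We also use two algorithmic tools. Dynamic trees [14] support linking, cutting, changing a key and finding the largest key on a path, in $O(\log s)$ time per operation on a forest of size $s$. Slope selection [5] finds the $k$th smallest abscissa among the pairwise crossings of $s$ lines, deterministically and with $O(s\log s)$ operations. Crossings are counted with multiplicity, and degenerate inputs are handled by the usual symbolic perturbation.

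## 3. Our algorithm

### 3.1. A rational substitute for the logarithm

Let $\beta_1<\dots<\beta_m$ be the distinct reliabilities. Define
$$\ell(\beta_1)=0,\qquad \ell(\beta_{k+1})=\ell(\beta_k)+\frac{\beta_{k+1}-\beta_k}{(\beta_{k+1}+\beta_k)/2}.$$
Write $\ell_e=\ell(b_e)$ and $L(S)=\sum_{e\in S}\ell_e$. The function $\ell$ is strictly increasing, and all its values are computed in $O(q\log q)$ time.

**Lemma 1.** *If $b_e\ne b_f$, then $\ell_f-\ell_e<b_f/b_e-1$.*

*Proof.* Let $\beta<\beta'$ be two reliabilities. The difference $\ell(\beta')-\ell(\beta)$ is a sum of fractions whose numerators add up to $\beta'-\beta$ and whose denominators lie strictly between $\beta$ and $\beta'$. Hence
$$1-\beta/\beta'<\ell(\beta')-\ell(\beta)<\beta'/\beta-1 .$$
The right inequality settles the case $b_f>b_e$, and the left one settles the case $b_f<b_e$. ∎

Associate with each edge the line $w_e(z)=a_e-z\ell_e$. A minimum spanning tree for the weights $w_e(z)$ is called *minimum at $z$*. Two edges *cross* at $z$ if their lines are distinct and meet there.

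**Lemma 2.** *Let $T^*$ be optimal and let $z^*=c(T^*)$. There is a $\delta>0$ such that every tree that is minimum at a point of $(z^*,z^*+\delta)$ has the same cost and reliability as $T^*$.*

*Proof.* Suppose that $T^*-e+f$ is a spanning tree. Its ratio is at least that of $T^*$, which means
$$a_f-a_e\ge z^*(b_f/b_e-1).$$
If $b_e=b_f$, then $w_f\ge w_e$ everywhere. Otherwise Lemma 1 gives $w_f(z^*)>w_e(z^*)$. So $T^*$ is minimum at every $z$ near $z^*$.

Choose $\delta$ so that this holds on $(z^*,z^*+\delta)$ and no edges cross there. Two trees that are minimum at a point of this interval have the same multiset of weights. They therefore have the same multiset of lines, and hence of pairs $(a_e,b_e)$. ∎

Suppose that $S$ is minimum at $z$ and $S'$ is minimum at $z'$, where $0\le z<z'$. Then $c(S')-c(S)$ is at least $z(L(S')-L(S))$ and at most $z'(L(S')-L(S))$. Consequently
$$c(S')-c(S)\ \ge\ z\,\bigl(L(S')-L(S)\bigr)\ \ge\ 0. \tag{1}$$

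### 3.2. Forced, absent and free edges

For a linear order $\pi$ of $E$, let $T(\pi)$ be the greedy tree. It consists of the edges that are not in the closure of their predecessors.

A *sweep* is a sequence of linear orders in which each order arises from the previous one by transposing two adjacent edges, and no pair is transposed twice. Suppose that $e$ immediately precedes $f$ and the two are transposed. Then either the greedy tree stays the same, or $e$ leaves it and $f$ enters. In the second case we call the transposition a *pivot*.

The next lemma is Dey's bound in the pseudo-line form made possible by [15]. We include a proof because we need it for arbitrary sweeps and matroids.

**Lemma 3.** *A sweep has at most $4q\rho^{1/3}$ pivots.*

*Proof.* Extend the sweep until every pair has been transposed. Draw it as an arrangement of pseudo-lines, with time running from left to right and with earlier elements of an order drawn lower.

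Start a *chain* on each of the $\rho$ elements of the first greedy tree. A chain follows its pseudo-line and, at a pivot, passes from the leaving element to the entering one. Consecutive members of a chain cross only at their pivot. By transitivity, if $g$ comes before $g'$ on a chain, then $g$ is below $g'$ until the chain leaves $g$, and above $g'$ once the chain has reached $g'$. In particular, a chain is the lower envelope of its members.

It follows that a pseudo-line is strictly below a given chain during a single interval of time, and so crosses it at most twice. Two chains meet only where two tree elements cross, and neither chain turns there. Each crossing of two chains accounts for two crossings of a pseudo-line with a chain. Hence the chains have at most $q\rho$ crossings in all.

Let $H$ be the graph whose edges are the pivot pairs. Consider a diamond of $H$. It consists of a pivot $u$ from $e$ to $f$ at time $s$ on a chain $\Gamma$, and a pivot $v$ from $e'$ to $f'$ at a time $s'>s$ on a chain $\Gamma'$. Comparing heights, we have
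$$e'<u<f'\ \text{ at time } s,\qquad f<v<e\ \text{ at time } s'.$$
Thus $\Gamma'$ is below $\Gamma$ at time $s$ and above it at time $s'$. Charge the diamond to a point between these times where $\Gamma'$ crosses $\Gamma$ upwards. This point determines the ordered pair $(\Gamma,\Gamma')$.

Suppose that two different diamonds, with subscripts 1 and 2, are charged to the same point. We may assume $s_1\le s_2<\min(s_1',s_2')$. There are four cases.

- If $s_1=s_2$, we may assume $s_1'<s_2'$. At time $s_1$ we get $u_1<f_1'\le e_2'<u_1$.
- If $s_1<s_2$ and $s_1'=s_2'$, then at time $s_1'$ we get $v_1<e_2\le f_1<v_1$.
- If $s_1<s_2<s_1'<s_2'$, then $f_1'$ is above $f_1$ at times $s_1$ and $s_1'$, while $f_1'\le e_2'<u_2\le f_1$ at time $s_2$.
- If $s_1<s_2<s_2'<s_1'$, then $f_2'\le e_1'<u_1\le e_2$ at time $s_1$, while $f_2'$ is above $e_2$ at time $s_2$ and below it at time $s_2'$.

The first two cases are contradictory, and in the last two a pair of pseudo-lines crosses twice. Hence $H$ has at most $q\rho$ diamonds.

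Let $k$ be the number of pivots. We may assume $k\ge4q$. As in the standard proof of the crossing lemma, keep each pseudo-line independently with probability $\theta=4q/k$. Then delete one edge of $H$ from each surviving diamond. What remains is planar by Theorem 1. Taking expectations gives $\theta^2k-\theta^4q\rho\le3\theta q$, that is, $k^3\le64q^3\rho$. ∎

Let $I=(x,y)$ be an open interval, possibly unbounded. Order the edges by $w_e(z)$, breaking ties by a fixed numbering. Let $\pi_I^-$ and $\pi_I^+$ be the orders obtained for $z\in I$ sufficiently near $x$ and $y$, respectively. They disagree exactly on the pairs that cross in $I$.

An *$I$-order* is any linear order that agrees with $\pi_I^-$ and $\pi_I^+$ on all pairs that do not cross in $I$. It need not occur for any value of $z$. An edge is

- *forced* for $I$ if it belongs to $T(\pi)$ for every $I$-order $\pi$;
- *absent* for $I$ if it belongs to none of these trees;
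- *free* for $I$ otherwise.

Let $D(e)$ be the set of edges that precede $e$ in both $\pi_I^-$ and $\pi_I^+$. Let $D'(e)$ be the set of those that precede it in at least one of the two.

**Lemma 4.** *An edge $e$ is absent if and only if $e\in\operatorname{cl}(D(e))$. It is forced if and only if $e\notin\operatorname{cl}(D'(e))$. Moreover, there are two sweeps from $\pi_I^-$ to $\pi_I^+$ whose total number of pivots is at least the number of free edges.*

*Proof.* In every $I$-order, the set of predecessors of $e$ contains $D(e)$ and is contained in $D'(e)$.

The first sweep is insertion sort. Take the edges in the order $\pi_I^-$, and move each towards the front until the edges taken so far are sorted according to $\pi_I^+$. Immediately after $e$ has been moved, its set of predecessors is $D(e)$.

The second sweep is the mirror image. Take the edges in the reverse of $\pi_I^-$ and move each towards the back. Immediately after $e$ has been moved, its successors are the edges that follow it in both orders. Its set of predecessors is then $D'(e)$.

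Both sweeps transpose only pairs that cross in $I$, so all their orders are $I$-orders. This proves the two criteria.

Now let $e$ be free. If $e\notin T(\pi_I^-)$, then $e$ enters the tree during the first sweep, because $e\notin\operatorname{cl}(D(e))$. If $e\in T(\pi_I^-)$, then $e$ leaves the tree during the second sweep, because $e\in\operatorname{cl}(D'(e))$. A pivot has only one entering and one leaving edge, and the count follows. ∎

**Corollary 1.** *For any finite family of disjoint open intervals, the numbers of free edges add up to at most $8q\rho^{1/3}$.*

*Proof.* Concatenate the first sweeps of the intervals from left to right, and bridge the gaps by insertion sort. A pair is transposed only in the interval or gap where its lines cross, so the result is a sweep. Do the same with the second sweeps, and apply Lemma 3 to both. ∎

The following algorithm classifies the edges of a connected graph with $s$ edges.

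**Algorithm 1**

*Step 1.* Compute $\pi_I^-$ and $\pi_I^+$. Give each edge its position in $\pi_I^+$ as a key.

*Step 2.* Starting with no edges, insert the edges in the order $\pi_I^-$ and maintain the minimum spanning forest for the keys. Declare $e$ absent if it is not in the forest immediately after its insertion.

*Step 3.* With all edges present, go through them again in the order $\pi_I^-$. Declare $e$ forced if it is in the forest when its turn comes. In either case, lower its key to an unused negative number and update the forest.

When $e$ is examined, the edges present with smaller keys form the set $D(e)$ in Step 2 and the set $D'(e)$ in Step 3. The algorithm is therefore correct by Lemma 4. Each update takes a constant number of dynamic tree operations, so Algorithm 1 runs in $O(s\log s)$ time.

Let $C$ and $F$ be the sets of forced and free edges for $I$. Let $G_I$ be obtained from $G$ by contracting $C$ and deleting the absent edges.

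**Lemma 5.** *Let $J\subseteq I$ be an open interval. Edges that are forced or absent for $I$ remain so for $J$. Each edge of $F$ has the same classification for $J$ in $G_I$ as in $G$.*

*Proof.* Every $J$-order $\pi$ is an $I$-order, which gives the first claim. The tree $T(\pi)$ is the unique minimum spanning tree when positions in $\pi$ serve as weights, and $C\subseteq T(\pi)\subseteq C\cup F$. So $T(\pi)\setminus C$ is the greedy tree of $G_I$ for the restriction of $\pi$ to $F$. Finally, every $J$-order of $F$ is such a restriction, because a linear extension of an induced subposet extends to a linear extension of the whole poset. ∎

### 3.3. The search and its complexity

A call of the following procedure receives an interval $I=(x,y)$, a minor of $G$, and the cost $c_0$ and reliability $r_0$ of the edges contracted so far. The first call has $I=(0,\infty)$, the graph $G$, $c_0=0$ and $r_0=1$.

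**Algorithm 2**

*Step 1.* Apply Algorithm 1. Contract the forced edges, update $c_0$ and $r_0$, and delete the absent edges. By Lemma 5, the resulting graph is $G_I$.

*Step 2.* Compute $c^-=c(T(\pi_I^-))$ and $c^+=c(T(\pi_I^+))$ by running Kruskal's algorithm in $G_I$ and adding $c_0$. If $c^->y$ or $c^+<x$, discard $I$ and return.

*Step 3.* If there is no free edge, record $I$ with the value $c_0/r_0$ and return.

*Step 4.* Let $z$ be the median abscissa of the crossings in $I$ between free edges. Call the procedure on $(x,z)$ and on $(z,y)$, each time with $G_I$, $c_0$ and $r_0$.

At the end, take a recorded interval $I$ of least value and output $T(\pi_I^-)$.

**Theorem 3.** *Algorithm 2 is strongly polynomial and solves the MCRRST problem with $O(qp^{1/3}\log^2q)$ operations. In a matroid of rank $\rho\ge1$, it can be implemented to find an optimal base with $O(q\rho^{1/3}\log q)$ span tests.*

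*Proof.* If no two free edges crossed in $I$, then $G_I$ would have only one $I$-order and no edge would be free. So Step 4 is well defined. Each of the two open subintervals contains at most half of the crossings counted in that step. The depth of the recursion is therefore $O(\log q)$.

Take $z^*$ and $\delta$ from Lemma 2, and follow the calls with $x\le z^*<y$. Each of their intervals meets $(z^*,z^*+\delta)$, where the minimum trees are optimal and have cost $z^*$. By (1) we have $c^-\le z^*\le c^+$, so none of these intervals is discarded. The last of them has no free edge, and its only greedy tree is optimal. Every recorded value is the ratio of a spanning tree, so the output is optimal.

A call that receives $s$ edges takes $O(s\log q)$ time. In Step 4, we count the crossings before $I$ and inside $I$ by counting inversions with merge sort, and then use slope selection. Every call other than the first receives just the free edges of its parent.

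Let $K$ be the maximum, over all depths, of the total number of free edges in the intervals of that depth that are not discarded. The running time is then
$$O\bigl((q+K)\log^2q\bigr). \tag{2}$$
Intervals of the same depth are disjoint, so $K\le8q\rho^{1/3}$ by Corollary 1.

The numbers $\ell_e$, $c_0$ and $r_0$ are sums or products of at most $q$ rationals of polynomial length. Each endpoint $z$ has the form $(a_f-a_e)/(\ell_f-\ell_e)$. Thus all numbers have polynomial length.

In a matroid, we classify the elements directly by Lemma 4. A call with $s$ elements then makes $O(s)$ span tests. A test in a minor is a test in the original matroid with the contracted elements added to the set. The total is $O((q+K)\log q)$. ∎

The bound just proved takes no advantage of Step 2. That step confines the search to intervals in which the cost of the tree can equal the parameter. There, an exchange that raises the reliability appreciably must also raise the cost by an appreciable fraction, and few such exchanges are possible. For $U\ge1$, let $N(U)$ be the number of pairs of edges $e,f$ with
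$$1<b_f/b_e<1+1/U.$$

**Theorem 4.** *For every $U\ge1$, Algorithm 2 uses $O\bigl(((q+U)\Lambda+N(U))\log^2q\bigr)$ operations.*

*Proof.* Fix a depth and consider the intervals of that depth that are not discarded. Put $m_i=2^ic_{\min}$ for $0\le i\le\Lambda$, so that $m_\Lambda>c_{\max}$.

Call an interval $(x,y)$ *wide* if some $m_i$ lies in $(x,y]$ or in $(c^-,c^+]$. The sets $(x,y]$ are pairwise disjoint, and by (1) so are the sets $(c^-,c^+]$. Hence there are at most $2(\Lambda+1)$ wide intervals. Each has at most $q$ free edges.

Consider an interval that is not wide. Since it was not discarded, $[x,y]$ and $[c^-,c^+]$ have a common point. This point lies in $[m_i,m_{i+1})$ for some $i<\Lambda$, and we call $i$ the *class* of the interval. Since the interval is not wide,
$$x\ge m_i,\qquad m_i\le c^-\le c^+<2m_i .$$
By (1), summing over the intervals of class $i$ gives
$$\sum_I\bigl(L(T(\pi_I^+))-L(T(\pi_I^-))\bigr)\le\frac1{m_i}\sum_I(c^+-c^-)\le1. \tag{3}$$

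Now consider the first sweeps of Lemma 4 for these intervals. If a pivot replaces $e$ by $f$, then $e$ precedes $f$ in $\pi_I^-$ and follows it in $\pi_I^+$. So $\ell_f>\ell_e$, and every pivot increases $L$. If moreover $b_f/b_e\ge1+1/U$, then Lemma 1 gives
$$\ell_f-\ell_e>1-b_e/b_f\ge\frac1{U+1}.$$
By (3), each class has at most $U+1$ pivots of this kind. Every other pivot uses one of the $N(U)$ close pairs, and each pair crosses in at most one interval.

The same count applies to the second sweeps. Lemma 4 therefore yields
$$K\le2(\Lambda+1)q+2\Lambda(U+1)+2N(U),$$
and the theorem follows from (2). ∎

**Corollary 2.**

1. *If all reliabilities are multiples of $1/U$, Algorithm 2 uses $O((q+U)\Lambda\log^2q)$ operations.*
2. *Suppose that the reliabilities are independent real random variables with densities at most $\varphi$, and that real arithmetic has unit cost. Then the expected number of operations is $O(q\sqrt\varphi\,\Lambda\log^2q)$. The graph and the costs may be chosen after the reliabilities are known, provided that $\Lambda$ is replaced by a fixed upper bound.*

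*Proof.* In the first case $N(U)=0$. In the second, $b_f$ lies in $(b_e,b_e+b_e/U)$ with probability at most $\varphi/U$. So $N(U)$ has expectation at most $\varphi q^2/U$, and we take $U=q\sqrt\varphi$. ∎

### 3.4. Related problems

Let each of $X(T)$ and $Y(T)$ be either a sum of rational edge values or a product of positive rational edge values.

**Theorem 5.** *Let $g$ be quasiconvex on $\mathbb R^2$ and nondecreasing in each argument that is a product. A spanning tree maximizing $g(X(T),Y(T))$ can be found with $O(qp^{1/3}\log^2q)$ operations and $O(qp^{1/3}\log q)$ comparisons of values of $g$.*

*Proof.* Take the convex hull of the points $(X(T),Y(T))$, and add the cone generated by the negative unit vectors of the product coordinates. By the hypotheses on $g$, some optimal tree $T^*$ maps to a vertex of this polyhedron. That vertex is the unique maximizer of a function $\mu X+\nu Y$ in which $\mu,\nu\ne0$ and the coefficient of any product is positive.

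If $X$ is a sum, let $a'_e$ be its edge values and put $\mu'=\mu$. If $X$ is a product, obtain $a'_e$ from its edge values by the construction of Section 3.1, and put $\mu'=\mu X(T^*)$. Define $\ell'_e$ and $\nu'$ from $Y$ in the same way.

Let $T^*-e+f$ be a spanning tree, and let $\Delta X$ and $\Delta Y$ be the changes caused by the exchange. By Lemma 1,
$$\mu'(a'_f-a'_e)+\nu'(\ell'_f-\ell'_e)\le\mu\,\Delta X+\nu\,\Delta Y\le0 .$$
The last inequality is strict unless $e$ and $f$ carry the same two values. Hence, for one choice of sign, $T^*$ is minimum for the weights $\pm a'_e-z\ell'_e$ on an open interval of values of $z$. As in Lemma 2, all minimum trees at a generic point of that interval have the same $X$ and $Y$.

Run Algorithm 2 on $(-\infty,\infty)$ for both signs. Omit Step 2, and carry $X$ and $Y$ in place of $c$ and $r$. One of the recorded points is $(X(T^*),Y(T^*))$. The analysis in Theorem 3 bounds the time. It also shows that there are $O(qp^{1/3}\log q)$ calls, since every call that reaches Step 4 has a free edge. ∎

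In particular, the objectives $(\sum a_e)^2+(\sum b_e)^2$ and $\sum a_e+\prod b_e$ can be maximized with $O(qp^{1/3}\log^2q)$ operations. So can $\prod a_e+\prod b_e$, for positive data.

## 4. A lower bound for matroids

Eppstein [8] constructed matroids whose parametric minimum base changes $\Omega(q\rho^{1/3})$ times. This alone does not bound the work needed to find one optimal base, since an algorithm need not visit all the changes. Like his, our construction uses convex chains on a shared set of points. We arrange them so that $\Omega(q\rho^{1/3})$ bases have almost the same ratio, and then apply Theorem 2. Communication arguments were used earlier for matroid oracles by Harvey [10].

**Theorem 6.** *Let $39\le\rho\le q/2$. There are rational costs and reliabilities on $q$ elements with the following property. Any randomized algorithm that finds an optimal base with probability at least $2/3$, in every matroid of rank $\rho$ on these elements given by span or independence tests, makes $\Omega(q\rho^{1/3})$ tests in the worst case.*

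*Proof.* We first give each element a point $(\alpha_e,\beta_e)$ and consider maximizing
$$\Phi=A^2/4-B,$$
where $(A,B)$ is the sum of the points of a base. At the end we convert $\Phi$ into a cost-reliability ratio.

*Points.* Put $t=\lfloor(\rho/39)^{1/3}\rfloor$, and let
$$u_k=11t^3+k,\qquad v_k=t^2k(k-1),\qquad \theta_k=\frac{u_k}{u_k+u_{k+1}}\in\left[\tfrac49,\tfrac12\right].$$
For integers $0\le k<3t$, $0\le y<2t^2$ and $0\le m<4t^2$, define the $18t^3$ points
$$P(k,y)=(k,\ u_ky+v_k),$$
$$Q(k,m)=\bigl(k+\theta_k,\ \theta_ku_{k+1}m+(1-\theta_k)v_k+\theta_kv_{k+1}-\tfrac17\bigr).$$
Since $(1-\theta_k)u_k=\theta_ku_{k+1}$, we have
$$Q(k,y+y')=(1-\theta_k)P(k,y)+\theta_kP(k+1,y')-(0,\tfrac17). \tag{4}$$

*Tracks.* For $0\le i<t$ and $0\le y_0<t^2$, form a *track* with vertices
$$P\bigl(2i+j,\ y_0+j(j-1)/2\bigr),\qquad j=0,\dots,t.$$
Step $j$ of the track, for $0\le j<t$, goes from some $P(k,y)$ to $P(k+1,y+j)$. We call $Q(k,2y+j)$ the *middle point* of this step. The step has slope
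$$(11t^3+1)j+(2t^2+j)k+y .$$
The last two terms add up to less than $11t^3$, and for fixed $j$ their sum determines $(k,y)$. So the $t^4$ steps of all the tracks have distinct integer slopes, and a step with smaller index $j$ always has smaller slope.

Let $\Sigma$ be the set of these slopes, and put $S=(11t^3+1)t$. For fixed $i$ and $j$ the slopes are consecutive integers. Hence $\{0,\dots,S-1\}\setminus\Sigma$ consists of at most $t^2+1$ maximal runs, which we call *gaps*.

Give each of two players a separate copy of these points and tracks. Add one public track, on new elements, with one step for each gap in increasing order. The step for a gap is the sum of the vectors $(2,2s)$ over all $s$ in the gap. There are now $n=2t^3+1$ tracks and at most $39t^3$ elements.

Translate the public track so that the first vertices of all $n$ tracks add up to $(-1,\frac14)$. Note that $\Phi$ vanishes at all the points
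$$Z_\sigma=(-1,\tfrac14)+\sum_{s=0}^{\sigma-1}(2,2s)=\bigl(2\sigma-1,\ (2\sigma-1)^2/4\bigr).$$

*The matroid.* Let the players hold sets $\Sigma_1,\Sigma_2\subseteq\Sigma$. Each track *offers* all its vertices. A track of player $h$ also offers the middle points of those of its steps whose slopes lie in $\Sigma_h$. A *selection* takes one offered element from each track.

The first vertices of the tracks are distinct. So the selections without repeated elements give exactly the bases of a transversal matroid of rank $n$. We claim that some base has $\Phi>0$ if and only if $\Sigma_1\cap\Sigma_2\neq\emptyset$.

We have $\Phi=\max_\lambda(\lambda A-B-\lambda^2)$. Therefore the maximum of $\Phi$ over all selections is attained by a selection that maximizes $\lambda\alpha-\beta$ on every track, for some $\lambda$. Let $\sigma$ be an integer with $|\lambda-\sigma|\le\frac12$. By (4), the middle point of a step of slope other than $\sigma$ is worse than one of the ends of that step, because $\frac49\cdot\frac12>\frac17$.

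Suppose that $\sigma\notin\Sigma$. If $\sigma$ lies in a gap $\{s_1,\dots,s_2\}$, the selection adds up to $Z_{s_1}$ or $Z_{s_2+1}$. Otherwise it adds up to $Z_0$ or $Z_S$. In either case $\Phi=0$.

Suppose that $\sigma\in\Sigma$. Then one track of each player chooses the start, the middle point or the end of its step of slope $\sigma$. Every other track chooses the vertex reached after all its steps of slope less than $\sigma$. The sum is
$$Z_\sigma+(\zeta,\ \sigma\zeta-\kappa/7).$$
Here $\kappa$ is the number of middle points chosen, and $\zeta$ is a sum of two numbers from $\{0,\theta_k,1\}$. It follows that
$$\Phi=\kappa/7-\zeta(2-\zeta)/4 .$$

- If $\kappa=0$, then $\Phi\le0$.
- If $\kappa=1$, then $\frac49\le\zeta\le\frac32$, and $\Phi\le\frac17-\frac{14}{81}<0$.
- If $\kappa=2$, then $\Phi\ge\frac27-\frac14>0$.

The choice $\kappa=2$ is available exactly when $\sigma\in\Sigma_1\cap\Sigma_2$. It remains to check that this selection is then a base. Let the step of slope $\sigma$ have index $j$. Every other track of a player is at its vertex $j$ or $j+1$. Tracks with different $i$ thus use different values of $k$, and tracks with the same $i$ and $k$ use different values of $y$. This proves the claim.

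*Copies.* Take $R=\lfloor(q-\rho)/(39t^3)\rfloor\ge1$ copies of all the elements, with *shifts* $d=0,D,\dots,(R-1)D$. In the copy with shift $d$, replace $(\alpha,\beta)$ by
$$(\alpha+d,\ \beta+nd\alpha/2+nd^2/4).$$
The players hold a separate pair of subsets of $\Sigma$ for each copy. There are still $n$ tracks, and each offers the union of what it offers in the individual copies.

Suppose that track $\tau$ selects an element with shift $d_\tau$ and original abscissa $\alpha_\tau$. Expanding the square gives
$$\Phi=\Phi_0-\frac14\sum_{\tau<\tau'}(d_\tau-d_{\tau'})\bigl(d_\tau-d_{\tau'}+2\alpha_\tau-2\alpha_{\tau'}\bigr),$$
where $\Phi_0$ is the value for the unshifted points. If all shifts are equal, then $\Phi=\Phi_0$. If $D$ is a sufficiently large integer, depending only on $t$, then $\Phi<0$ in all other cases.

Add $\rho-n$ coloops, and then loops, all with the point $(0,0)$, to obtain rank $\rho$ and $q$ elements. The players now hold two subsets of a set of size $Rt^4=\Omega(q\rho^{1/3})$. Some base has $\Phi>0$ if and only if these subsets intersect.

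*Costs and reliabilities.* For a small rational $\eta>0$, put
$$a_e=\frac1\rho+\eta\alpha_e,\qquad b_e=\frac12\Bigl(1+\eta\alpha_e+\eta^2\bigl(\alpha_e^2/2-2\beta_e\bigr)\Bigr).$$
Then $\ln b_e=-\ln2+\eta\alpha_e-2\eta^2\beta_e+O(\eta^3)$. Every $\rho$-element set $T$ has $c(T)=1+\eta A$, and so
$$\ln\frac{c(T)}{r(T)}=\rho\ln2-2\eta^2\Phi(T)+O(\eta^3).$$
There are finitely many such sets, and their points do not depend on the players' subsets. We can therefore fix $\eta$, depending only on $q$ and $\rho$, so that $a_e>0$, $0<b_e<1$, and every base of least ratio maximizes $\Phi$.

The matroid is the direct sum of a part known to the first player, a part known to the second, and a public part. So the players can answer any span or independence test by exchanging at most two bits. They simulate the algorithm with shared randomness and evaluate $\Phi$ on its output. This decides whether their subsets intersect, and Theorem 2 completes the proof. ∎
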